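\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}
\title{Sharp Identifiability Conditions for Bivariate Failure Time Data with Competing Risks: Parametric Hazards and Non-parametric Cause-specific Frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We determine when paired competing risks data without covariates identify an arbitrary distribution of cause-specific frailties with unit means. With correlated cause-specific frailty and Gamma baseline hazards, the model is identifiable if and only if every shape parameter is below $1/6$ and no individual has two equal baseline hazards. With Weibull or Log-logistic hazards it is never identifiable. With shared cause-specific frailty, the model is identifiable at almost every parameter value, for any number of causes. We characterize the exceptional values for Weibull and Log-logistic hazards, and for Gamma hazards with non-integer shapes. These results correct two theorems of Ghosh, Dewanji and Das and replace them by necessary and sufficient conditions.

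\section{Introduction}

Ghosh et al.\ (2024b) study bivariate failure times with competing risks, parametric baseline hazards and a non-parametric frailty distribution. They treat shared, correlated, shared cause-specific and correlated cause-specific frailty. In each case they assert identifiability when the frailties have unit means and the cumulative hazards diverge. The first two assertions are correct. The two more general ones, their Theorems 4.1 and 5.1, are false as stated, as an example below shows. Their proofs invoke Theorem 5 of Lin and Dou (2021), which needs the values of a Laplace transform on a product grid, but supply these values only along a curve.\\

The closest valid result known to us is that of Abbring and van den Berg (2003), for two causes and two spells sharing a frailty vector. They identify the baseline hazards non-parametrically, and recover the frailty distribution when its Laplace transform is observed on an open set. Covariates can also produce such a set, as in Heckman and Honor\'e (1989). Without covariates, two failure times trace out only a surface, which contains no open set once there are more than two frailty variables. In this paper we decide when this surface is nevertheless enough, under the same assumptions as Ghosh et al.\ (2024b).\\

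Let $T_k$ be the failure time and $J_k\in\{1,\dots,L\}$ the cause of failure of individual $k=1,2$. We take $L\ge2$ throughout. Given positive frailties $\epsilon^{(k)}_j$, the two individuals are independent with cause-specific hazards
\begin{equation}\label{model}
\lambda^{(k)}_j(t\mid\epsilon)=h^{(k)}_j(t)\,\epsilon^{(k)}_j .
\end{equation}
The baseline hazards $h^{(k)}_j(t)=h(t;\gamma^{(k)}_j,\alpha^{(k)}_j)$ come from a family of the form introduced by Ghosh et al.\ (2024a),
\begin{equation}\label{class}
h(t;\gamma,\alpha)=a(\gamma,\alpha)\,t^{\gamma-1}\,b(t;\gamma,\alpha),\qquad \gamma,\alpha>0 .
\end{equation}
Here $a$ and $b$ are positive, $a$ is one-to-one in $\alpha$, and $b\to1$ as $t\to0+$. We call $\gamma$ the shape and collect all the parameters in $\xi\in\Xi$. The cumulative hazards $H^{(k)}_j$ are assumed to be finite and to tend to infinity, and we put $H^{(k)}=(H^{(k)}_1,\dots,H^{(k)}_L)$. The families named by Ghosh et al.\ are the Weibull (including the Exponential), Log-logistic and Gamma families. Their cumulative hazards are, respectively,
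\[
(\alpha t)^\gamma,\qquad \log\{1+(\alpha t)^\gamma\},\qquad -\log Q_\gamma(\alpha t),
\]
where $Q_\gamma(t)=\int_t^\infty g_\gamma(x)\,dx$ and $g_\gamma(x)=x^{\gamma-1}e^{-x}/\Gamma(\gamma)$. The word Gamma will always refer to the baseline hazards and never to the frailty.\\

Let $d$ be the number of distinct frailty variables, and let $\mathcal G$ consist of all distributions on $(0,\infty)^d$ whose $d$ means equal one. The law of the data is given by the joint sub-distribution functions
\[
F_{j_1j_2}(t_1,t_2;\xi,G)=\Pr[T_1\le t_1,\ T_2\le t_2,\ J_1=j_1,\ J_2=j_2].
\]

\begin{definition}
The model is identifiable at $\xi$ if, for all $\tilde\xi\in\Xi$ and $G,\tilde G\in\mathcal G$, equality of all the joint sub-distribution functions under $(\xi,G)$ and $(\tilde\xi,\tilde G)$ implies $\tilde\xi=\xi$ and $\tilde G=G$.
\end{definition}

Ghosh et al.\ (2024b) assert identifiability at every $\xi$. For a counterexample, take $L=2$ and all four baseline hazards equal to one. Give both individuals the frailties $(\epsilon_1,\epsilon_2)=(1+Z,1-Z)$, where $|Z|<1$ and $\mathbb EZ=0$. The joint sub-densities are $\mathbb E(\epsilon_{j_1}\epsilon_{j_2})e^{-2(t_1+t_2)}$, which depend on the law of $Z$ only through its variance.\\

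Section 2 reduces identifiability to a uniqueness problem for Laplace transforms and develops the tools for solving it. Sections 3 and 4 treat shared and correlated cause-specific frailty, respectively; the threshold $1/6$ is established in Theorem \ref{corr}. Section 5 describes what remains open.

\section{General non-parametric frailty model}

Write $\Pi_c=\{s\in\mathbb C:\Re s>-c\}$ and $\Pi=\Pi_0$. A finite signed measure $\mu$ on $[0,\infty)^d$ is determined by its Laplace transform $\hat\mu(s)=\int e^{-s\cdot x}\mu(dx)$, which is holomorphic on $\Pi^d$. Moment conditions on $\mu$ refer to its total variation measure $|\mu|$. Under (\ref{model}), the joint survival function is $\hat G(\sigma(t_1,t_2))$, where
\[
\sigma(t_1,t_2)=H^{(1)}(t_1)+H^{(2)}(t_2)\qquad\text{or}\qquad\sigma(t_1,t_2)=\big(H^{(1)}(t_1),H^{(2)}(t_2)\big)
\]
for shared ($d=L$) or correlated ($d=2L$) cause-specific frailty, respectively. The joint sub-densities are
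\begin{equation}\label{dens}
f_{j_1j_2}(t_1,t_2)=h^{(1)}_{j_1}(t_1)\,h^{(2)}_{j_2}(t_2)\,(\partial_{i_1}\partial_{i_2}\hat G)(\sigma(t_1,t_2)),
\end{equation}
where $i_k$ is the coordinate occupied by $\epsilon^{(k)}_{j_k}$. Let $\Sigma=\{\sigma(t_1,t_2):t_1,t_2>0\}$.

\begin{lemma}\label{reduce}
The model fails to be identifiable at $\xi$ if and only if some non-zero finite signed measure $\mu$ on $[0,\infty)^d$ with finite first moments satisfies $\hat\mu=0$ on $\Sigma$. If $\mu$ has finite moments of order $n$, or compact support, then two distinct members of $\mathcal G$ with the same property give the same law of the data.
\end{lemma}

\begin{proof}
We recover $\xi$ as in Heckman and Singer (1984) and Ghosh et al.\ (2024b). Dominated convergence and the unit means give
\[
\Pr[T_k\le t,\ J_k=j]\sim H^{(k)}_j(t)\sim a(\gamma^{(k)}_j,\alpha^{(k)}_j)\,t^{\gamma^{(k)}_j}/\gamma^{(k)}_j\qquad(t\to0+).
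\]
This determines $\gamma^{(k)}_j$ and then $\alpha^{(k)}_j$. So a failure of identifiability has $\tilde\xi=\xi$ and $\tilde G\ne G$, and we may take $\mu=G-\tilde G$.

Conversely, given $\mu$, put $\nu=\mu*\mu*\mu*\delta_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. This measure is non-zero, is carried by $(0,\infty)^d$, and inherits the moment or support condition. Its transform $\hat\mu(s)^3e^{-\mathbf 1\cdot s}$ vanishes on $\Sigma$ together with its derivatives of orders one and two. Letting $t_1,t_2\to0$ shows that the total mass and the first moments of $\nu$ are zero. For small $c>0$ define
\[
G_\pm=c(|\nu|\pm\nu)+(1-c\|\nu\|)\,\delta_{x_0},\qquad x_0=\frac{\mathbf 1-c\int x\,|\nu|(dx)}{1-c\|\nu\|}\in(0,\infty)^d .
\]
These are distinct members of $\mathcal G$, and by (\ref{dens}) they have the same sub-densities.
\end{proof}

Mixing $G_\pm$ with an arbitrary member of $\mathcal G$ shows that, when identifiability fails, the unidentified distributions are dense in $\mathcal G$ in total variation.\\

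For the rest of this section we consider one individual and omit $k$. In each of the three families we write $H_j=\ell(u_j)$ and assign weights $w_j$ as follows.
\[
\begin{array}{l|ccc}
 & u_j(t) & \ell(x) & w_j\\ \hline
\text{Weibull} & (\alpha_jt)^{\gamma_j} & x & \gamma_j\\
\text{Log-logistic} & (\alpha_jt)^{\gamma_j} & \log(1+x) & \gamma_j\\
\text{Gamma} & Q_{\gamma_j}(\alpha_jt) & -\log x & \alpha_j
\end{array}
\]
We apply $\ell$ to vectors coordinatewise. Let $I\subset\mathbb C[x_1,\dots,x_L]$ be the ideal of polynomials that vanish at $u(t)=(u_1(t),\dots,u_L(t))$ for all $t>0$.

The monomial $x_1^{n_1}\cdots x_L^{n_L}$ has weight $\sum n_jw_j$, and only finitely many monomials have weight below any given bound. If $\Phi$ is holomorphic near $0\in\mathbb C^L$, let the polynomial $\Phi_w$ be the sum of its Taylor terms of weight $w$. If $w^+$ is the next weight after $w$, then, as $z\to0+$,
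\begin{equation}\label{tail}
\sum_{w'>w}\Phi_{w'}(x)=O(z^{w^+})\qquad\text{whenever } x_j=O(z^{w_j})\text{ for all } j.
\end{equation}
This follows by comparison with the absolutely convergent series at a fixed small value of $z$.

The functions $g_\gamma$, $Q_\gamma$ and
\begin{equation}\label{lower}
P_\gamma(t)=1-Q_\gamma(t)=\frac{t^\gamma}{\Gamma(\gamma)}\int_0^1x^{\gamma-1}e^{-tx}\,dx
\end{equation}
are holomorphic on the Riemann surface $\mathcal R=\{re^{i\phi}:r>0,\ \phi\in\mathbb R\}$ of the logarithm. With $\omega=e^{2\pi i\gamma}$, we have the classical formulae (Olver et al., 2010, Sections 8.2(ii) and 8.11(i))
\begin{align}
Q_\gamma(te^{2\pi in})&=1-\omega^n+\omega^nQ_\gamma(t),\qquad n\in\mathbb Z,\label{mono}\\
Q_\gamma(t)/g_\gamma(t)&\to1\qquad\text{as }|t|\to\infty,\text{ uniformly in }|\arg t|\le\pi.\label{asym}
\end{align}

\begin{lemma}\label{homog}
Let $\Phi$ be holomorphic near $0$. Suppose that $\Phi(u(t))=0$ for all small $t>0$ in the Weibull and Log-logistic cases, or for all large $t$ in the Gamma case. Then $\Phi_w\in I$ for every $w$.
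\end{lemma}

\begin{proof}
Otherwise, let $w$ be the least weight with $\Phi_w\notin I$. In the first two cases $\Phi_w(u(t))=ct^w$ with $c\ne0$, which contradicts (\ref{tail}) with $z=t$.

In the Gamma case choose $\theta<1$ with $\theta w^+>w$. By (\ref{asym}), we may use (\ref{tail}) with $z=e^{-\theta t}$. Hence
\[
\chi(t)=e^{wt}\Phi_w(u(t))=\Phi_w\big(e^{\alpha_1t}u_1(t),\dots,e^{\alpha_Lt}u_L(t)\big)
\]
decays exponentially on the positive axis. Again by (\ref{asym}), $\chi(t)=O((1+|t|)^N)$ on $|\arg t|\le\pi$ for some integer $N\ge0$. So $\chi_1(\zeta)=\chi(\zeta^2)(1+\zeta)^{-2N}$ is holomorphic on $\Pi$, bounded and continuous on its closure, and decays faster than every exponential on the positive axis.

For any $c>0$, the Phragm\'en--Lindel\"of principle in each of the two quadrants shows that $e^{c\zeta}\chi_1(\zeta)$ is bounded on $\Pi$. It is therefore bounded by its supremum on the imaginary axis, which does not depend on $c$. Letting $c\to\infty$ gives $\chi_1=0$. Thus $\Phi_w\in I$, a contradiction.
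\end{proof}

For Gamma hazards, $H(t)$ escapes to infinity as $t\to\infty$, so a Laplace transform cannot be expanded there. The next lemma shows that after one turn around $t=0$ the same curve has a finite limit. Put $\omega_j=e^{2\pi i\gamma_j}$, and define the affine map $M$ of $\mathbb C^L$ by $M(x)_j=1-\omega_j+\omega_jx_j$. By (\ref{mono}), $u(te^{2\pi in})=M^n(u(t))$. Elements of $I$ vanish at $u(t)$ for all $t\in\mathcal R$, so $I$ is invariant under composition with $M$ and $M^{-1}$.

For a small $t_0>0$, let $\mathcal C$ be the path in $\mathcal R$ that follows the arc $t_0e^{i\phi}$, $0\le\phi\le2\pi$, and then the ray $te^{2\pi i}$, $t\ge t_0$.

\begin{lemma}\label{turn}
Consider Gamma hazards with non-integer shapes. Let $c=1$, or let $c=0$ and all the shapes be below $1/6$. Then $H$ continues analytically along $\mathcal C$, remains in $\Pi_c^L$, and converges to a point $s^*\in\Pi_c^L$.

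Let $\Psi$ be holomorphic on $\Pi_c^L$ with $\Psi(H(t))=0$ for all $t>0$, and take the branch of $\ell$ near $M(0)$ with $\ell(M(0))=s^*$. Then $\Phi=\Psi\circ\ell\circ M$ is holomorphic near $0$, and every $\Phi_w$ lies in $I$.
\end{lemma}

\begin{proof}
Write $P=P_{\gamma_j}(\alpha_jt)$. On the arc, (\ref{lower}) gives $0<|P|<1$ and $|\arg P|\le2\pi\gamma_j+O(t_0)$. On the ray, including its end point at infinity, $P=\omega_jp$ with $0<p\le1$. Since $\omega_j\ne1$, we have $0<|u_j|\le2$ on the whole path and in the limit. So $H_j=-\log u_j$ continues and converges, with $\Re H_j\ge-\log2>-1$.

If $\gamma_j<1/6$ and $t_0$ is small, then $|\arg P|<\pi/3$ throughout. Hence
\[
|u_j|^2=1-2\Re P+|P|^2<1-|P|+|P|^2\le1,
\]
so that $\Re H_j>0$ on the path and in the limit.

In either case, $\Psi\circ H$ vanishes along $\mathcal C$ by analytic continuation. Far out on the ray, this says that $\Phi(u(t))=0$ for all large real $t$. Now apply Lemma \ref{homog}.
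\end{proof}

We call the Gamma hazards of an individual \emph{separated} if no shape is an integer and there is no pair $i\ne j$ with both $\alpha_i=\alpha_j$ and $\gamma_i-\gamma_j\in\mathbb Z$. The first assertion of the next lemma is an algebraic independence statement of Kolchin--Ostrowski type (Kolchin, 1968), and we claim no novelty for it. Its proof borrows from differential Galois theory the use of monodromy together with exponential rescaling (see van der Put and Singer, 2003).

\begin{lemma}\label{indep}
For separated Gamma hazards, $I=\{0\}$. Consequently, every $\Psi$ as in Lemma \ref{turn} is identically zero.
\end{lemma}

\begin{proof}
For real $r$, let $E_r(x)_j=e^{\alpha_jr}x_j$. If $p\in I$, then $p\circ E_r=\sum_we^{wr}p_w\in I$ by Lemma \ref{homog}. So $I$ is invariant under composition with $E_rM^nE_{-r}M^{-n}$, which is the translation by
\[
v_{r,n}=\big((e^{\alpha_jr}-1)(1-\omega_j^n)\big)_{j=1}^L .
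\]
These vectors span $\mathbb C^L$. Indeed, suppose that $\sum_jc_j(e^{\alpha_jr}-1)(1-\omega_j^n)=0$ for all $r$ and $n$. Then $\sum_{j:\alpha_j=\alpha}c_j(1-\omega_j^n)=0$ for each $\alpha$ and all $n$. The $\omega_j$ in this sum are distinct and different from $1$, so every $c_j$ is zero.

Suppose that $p$ is a non-zero element of $I$ of least degree. Then $p(x+v_{r,n})-p(x)$ lies in $I$ and has smaller degree, so it is zero. Thus $p(x+zv_{r,n})=p(x)$ for all integers $z$, and hence for all complex $z$. It follows that $p$ is a non-zero constant, which is impossible.

Finally, Lemma \ref{turn} now gives $\Phi=0$. So $\Psi$ vanishes near $s^*$, and therefore everywhere.
\end{proof}

\section{Non-parametric shared cause-specific frailty model}

In this model each cause has one frailty, common to the two individuals:
\begin{equation}\label{sharedmodel}
\lambda^{(k)}_j(t\mid\epsilon)=h^{(k)}_j(t)\,\epsilon_j,\qquad j=1,\dots,L,\quad k=1,2.
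\end{equation}
Thus $d=L$ and $\sigma_j=H^{(1)}_j(t_1)+H^{(2)}_j(t_2)$. Define functions of $(t_1,t_2)$ by $Y_j=\sigma_j$ for Weibull hazards, and by $Y_j=e^{-\sigma_j}$ for Log-logistic and Gamma hazards. They are algebraically independent if no non-zero polynomial $p$ satisfies $p(Y_1,\dots,Y_L)=0$ on $(0,\infty)^2$.

\begin{theorem}\label{shared}
Consider the shared cause-specific frailty model (\ref{sharedmodel}) with any number $L\ge2$ of causes.
\begin{enumerate}
\item[(a)] For every family (\ref{class}), the model is identifiable at $\xi$ if the $L$ shapes of at least one individual are linearly independent over $\mathbb Q$. In particular, it is identifiable at Lebesgue almost every $\xi$.
\item[(b)] For Gamma hazards, it is identifiable at $\xi$ if the hazards of at least one individual are separated.
\item[(c)] For Weibull hazards, for Log-logistic hazards, and for Gamma hazards with non-integer shapes, it is identifiable at $\xi$ if and only if $Y_1,\dots,Y_L$ are algebraically independent.
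\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi$ be holomorphic on $\Pi^L$ and vanish on $\Sigma$. By Lemma \ref{reduce}, identifiability follows if every such $\Psi$ is zero. Fix $t_2$ so large that all coordinates of $y=H^{(2)}(t_2)$ exceed one. Then $\Psi(y+\cdot)$ is holomorphic on $\Pi_1^L$ and vanishes on the curve $H^{(1)}$. In (a) and (b) we may assume that the hypothesis holds for the first individual.

\emph{Part (a).} Expand $\Phi(x)=\Psi(y+x)$ at $0$, with weights $w_j=\gamma^{(1)}_j$. Distinct monomials have distinct weights, and $H^{(1)}_j(t)\sim c_jt^{w_j}$ with $c_j>0$. If $\Phi\ne0$, let $w$ be the least weight of a monomial occurring in it. Then (\ref{tail}) gives $\Phi(H^{(1)}(t))\sim ct^w$ with $c\neq0$ as $t\to0+$, a contradiction.

\emph{Part (b).} Apply Lemma \ref{indep} to $\Psi(y+\cdot)$, with $c=1$.

\emph{Necessity in (c).} Suppose that $p(Y)=0$ for a non-zero polynomial $p=\sum_{\mathbf n}c_{\mathbf n}x^{\mathbf n}$, which we may take to be real. For Weibull hazards, let $\mu$ have density $p(\partial)\varphi$, where $\varphi\ne0$ is smooth with compact support in $(0,\infty)^L$. Then $\hat\mu=p\hat\varphi$. For the other two families, let $\mu=\sum c_{\mathbf n}\delta_{\mathbf n}$, so that $\hat\mu(s)=p(e^{-s_1},\dots,e^{-s_L})$. In each case $\mu$ is non-zero, has compact support, and satisfies $\hat\mu=0$ on $\Sigma$. Now apply Lemma \ref{reduce}.

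\emph{Sufficiency in (c).} We show that each partial derivative $\partial_i\Psi$ also vanishes on $\Sigma$. By induction, all derivatives of $\Psi$ then vanish there, and $\Psi=0$.

Let $K$ be the field generated over $\mathbb C$ by the $2L$ real-analytic functions $u^{(k)}_j(t_k)$. It contains the $Y_j$, and these can be extended to a transcendence basis of $K$. In characteristic zero, derivations extend to algebraic extensions (Lang, 2002, Chapter VIII, Section 5). So some $\mathbb C$-derivation of $K$ takes $Y_i$ to $1$ and the other $Y_j$ to $0$. Multiplying it by a common denominator, we obtain a derivation $\mathcal D$ and polynomials $p^{(k)}_j$ with
\begin{equation}\label{deriv}
\mathcal DY_i\ne0,\qquad \mathcal DY_j=0\quad(j\ne i),\qquad \mathcal Du^{(k)}_j=p^{(k)}_j(u^{(1)},u^{(2)}).
\end{equation}
With $t_2$ fixed as above, consider the polynomial vector field
\[
X=\sum_jp^{(1)}_j\big(x,u^{(2)}(t_2)\big)\frac{\partial}{\partial x_j}.
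\]
Let $I$ be the ideal of the first individual. For $p\in I$, applying $\mathcal D$ to the identity $p(u^{(1)})=0$ shows that $Xp\in I$.

Put $\Theta(x)=\Psi(y+\ell(x))$. For Weibull and Log-logistic hazards, Lemma \ref{homog} expresses $\Theta$ near $0$ as a locally uniformly convergent sum of elements of $I$. For Gamma hazards, Lemma \ref{turn} does the same near $M(0)$, where $\Theta=\sum_w\Phi_w\circ M^{-1}$. By termwise differentiation, $X\Theta$ is also such a sum. Therefore $(X\Theta)(u^{(1)}(t_1))=0$ for small $t_1$ in the first two cases, and for $t_1$ far along $\mathcal C$ in the third. We continue this identity analytically in $t_1$, going back along $\mathcal C$ in the third case, and get
\begin{equation}\label{tangent}
\sum_j\ell'(u^{(k)}_j)\,(\mathcal Du^{(k)}_j)\,(\partial_j\Psi)(\sigma)=0
\end{equation}
for $k=1$, all $t_1>0$ and all large $t_2$. By analyticity it holds on $(0,\infty)^2$. Exchanging the individuals gives (\ref{tangent}) for $k=2$.

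Now $\sum_k\ell'(u^{(k)}_j)\mathcal Du^{(k)}_j$ equals $\mathcal DY_j$ for Weibull hazards and $-\mathcal DY_j/Y_j$ otherwise. Adding the two identities (\ref{tangent}) and using (\ref{deriv}) gives $(\mathcal DY_i)\,(\partial_i\Psi)(\sigma)=0$. Since $\mathcal DY_i$ is a non-zero quotient of analytic functions, $\partial_i\Psi$ vanishes on $\Sigma$.
\end{proof}

For Weibull and Log-logistic hazards, the condition in (c) is a rank computation. The shapes of individual $k$ are integer combinations of $r_k$ rationally independent numbers $\beta^{(k)}_i$, where $r_k$ is the dimension of their span over $\mathbb Q$. The $r_1+r_2$ functions $t_k^{\beta^{(k)}_i}$ are algebraically independent, and the $Y_j$ are rational functions of them. So the model is identifiable exactly when the resulting $L\times(r_1+r_2)$ Jacobian matrix has generic rank $L$.

In particular, rational shapes in these two families never give identifiability when $L\ge3$, even among bounded frailties. In contrast, (b) shows that Gamma hazards with shape $1/2$ and distinct $\alpha_j$ give identifiability for every $L$.

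\section{Non-parametric correlated cause-specific frailty model}

We now turn to the full model (\ref{model}), in which the $d=2L$ frailties have an arbitrary joint distribution with unit means. Here $\Sigma$ is the product of the two curves $H^{(1)}$ and $H^{(2)}$. The second individual no longer shifts the curve of the first away from the boundary of $\Pi^L$, and the answer changes.

\begin{theorem}\label{corr}
Consider the correlated cause-specific frailty model with any number $L\ge2$ of causes.
\begin{enumerate}
\item[(a)] For Gamma hazards, the model is identifiable at $\xi$ if and only if
\[
\gamma^{(k)}_j<\tfrac16\quad\text{for all } j \text{ and } k,
\]
and, for each $k$, the $L$ pairs $(\gamma^{(k)}_j,\alpha^{(k)}_j)$ are distinct.
\item[(b)] For Weibull hazards and for Log-logistic hazards, it is not identifiable at any $\xi$.
\end{enumerate}
Whenever identifiability fails in (a) or (b), it also fails among frailty distributions with finite moments of any prescribed order.
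\end{theorem}

\begin{proof}
\emph{Step 1: sufficiency in (a).} Under the stated conditions, the hazards of both individuals are separated. Let $\hat\mu$ vanish on $\Sigma$. For each $t_2$, Lemma \ref{indep} with $c=0$ gives $\hat\mu(s,H^{(2)}(t_2))=0$ for all $s\in\Pi^L$. For each such $s$, the same lemma then gives $\hat\mu(s,\cdot)=0$. Hence $\mu=0$, and Lemma \ref{reduce} gives identifiability.\\

\emph{Step 2: a criterion for failure.} Let $H_1$ and $H_2$ be two cumulative hazards of one individual, and let $s_1$ and $s_2$ be the corresponding coordinates. If $H_1=H_2$, then Lemma \ref{reduce} applies with $\hat\mu(s)=e^{-s_1}-e^{-s_2}$. So the distinctness condition in (a) is necessary.

For the remaining cases, fix $n\ge2$. It suffices to find holomorphic functions $V_1\not\equiv0$ and $V_2$ on $\Pi$, real on the positive axis and bounded together with their first $n$ derivatives, such that
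\begin{equation}\label{relation}
V_1(H_1(t))\,e^{-H_2(t)}=V_2(H_1(t)),\qquad t>0 .
\end{equation}
Indeed, $V_i(s)/(1+s)$ and its first $n$ derivatives then have uniformly bounded $L^2$ norms on the vertical lines in $\Pi$. By the Paley--Wiener theorem (Rudin, 1987, Theorem 19.2), each of them is the Laplace transform of a function in $L^2(0,\infty)$. By uniqueness of Laplace transforms, $V_i(s)/(1+s)$ is thus the transform of a real function $\varphi_i$ with $(1+x)^n\varphi_i\in L^2$. The Cauchy--Schwarz inequality gives $(1+x)^{n-1}\varphi_i\in L^1$. Consequently
\[
\frac{V_1(s_1)e^{-s_2}-V_2(s_1)}{1+s_1}
\]
is the transform of a non-zero signed measure on $[0,\infty)^{2L}$ with finite moments of order $n-1$. It vanishes on $\Sigma$ by (\ref{relation}), so Lemma \ref{reduce} applies.\\

\emph{Step 3: proof of (b).} Label the two causes so that $\rho=\gamma_2/\gamma_1\le1$. For Weibull hazards, $H_2=cH_1^\rho$ with $c>0$, and we take
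\[
V_1(s)=\Big(\frac s{1+s}\Big)^n,\qquad V_2(s)=V_1(s)e^{-cs^\rho}.
\]
On $\Pi$, the $i$th derivative of $e^{-cs^\rho}$ is bounded for $|s|\ge1$ and is $O(|s|^{-i})$ for $|s|\le1$. This gives the required bounds.

For Log-logistic hazards, $e^{H_2}=1+c(e^{H_1}-1)^\rho$. The function $z=1-e^{-s}$ is bounded and has positive real part on $\Pi$, and we take
\[
V_1(s)=z^n(e^{-\rho s}+cz^\rho),\qquad V_2(s)=z^ne^{-\rho s}.
\]
The bounds follow from $dz/ds=1-z$.\\

\emph{Step 4: inverting a Gamma cumulative hazard.} It remains to treat Gamma hazards with $\gamma=\gamma_1\ge1/6$. Rescale time so that $\alpha_1=1$, and write $P,Q,g$ for $P_\gamma,Q_\gamma,g_\gamma$. We show that $H_1^{-1}$ extends holomorphically to $\Pi$. Define an open set in $\mathcal R$, containing the positive axis, by
\[
D=\begin{cases}
\{re^{i\phi}:|\phi|<3\pi\}, & 1/6\le\gamma<1/2,\\
\{re^{i\phi}:|\phi|<\pi\}, & 1/2\le\gamma\le3/2,\\
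\{re^{i\phi}:|\phi|<\pi,\ (\gamma-1)|\phi|-r|\sin\phi|<\pi/2\}, & \gamma>3/2.
\end{cases}
\]
We claim that $\Re P\le0$, and hence $|Q|\ge1$, on the boundary of $D$ in $\mathcal R$. By conjugation, it is enough to consider $\phi>0$. In the first two cases, (\ref{lower}) gives $\arg P=3\pi\gamma$ and $\arg P=\pi\gamma$, respectively, and these lie in $[\pi/2,3\pi/2]$. In the third case the boundary is the curve
\[
r\sin\phi=(\gamma-1)\phi-\frac\pi2,\qquad \frac{\pi}{2(\gamma-1)}<\phi<\pi .
\]
It starts from $t=0$, where $P=0$. Along it, $\arg g=\pi/2$ and $\Im t$ increases. Thus $d\Re P=-|g|\,d\Im t<0$, which proves the claim.

Let $\mathcal B=\{0,1-\omega,1-\bar\omega\}$ in the first case and $\mathcal B=\{0\}$ in the other two. Each non-zero $\beta\in\mathcal B$ has $|\beta|=2\sin\pi\gamma\in[1,2]$. By (\ref{mono}), (\ref{asym}) and $g(te^{\pm2\pi i})=\omega^{\pm1}g(t)$, every $t\in D$ of sufficiently large modulus satisfies
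\begin{equation}\label{compare}
\tfrac12|g(t)|\le|Q(t)-\beta|\le2|g(t)|\qquad\text{for some }\beta\in\mathcal B .
\end{equation}

Since $Q'=-g$ never vanishes, the equation $Q(\tau(s))=e^{-s}$ defines a holomorphic germ $\tau=H_1^{-1}$ at $s=1$. It satisfies $\tau'=m(\tau)$, where $m=Q/g$. Consider a smooth compact path in $\Pi$ starting at $1$, and choose $\eta>0$ with $|e^{-s}|\le1-\eta$ on it. By the claim, the continuation of $\tau$, for as long as it exists, stays in
\[
U_\eta=\{t\in D:|Q(t)|\le1-\eta\}.
\]
This set is closed in $\mathcal R$ and has bounded argument. It is bounded away from $t=0$, where $Q\to1$. Moreover, $m$ is bounded on it. For bounded $|t|$ this follows from compactness. For large $|t|$, (\ref{compare}) gives $|m|\le2$ if $\beta=0$, and $|g|\ge\eta/2$ otherwise.

Hence $\tau$ stays in a compact subset of $D$, and so continues along the whole path. As $\Pi$ is simply connected, the monodromy theorem gives a holomorphic map
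\[
\tau:\Pi\to U=\{t\in D:|Q(t)|<1\}
\]
which equals $H_1^{-1}$ on the positive axis.\\

\emph{Step 5: necessity of the bound $1/6$.} Put
\[
q(t)=Q_{\gamma_2}(\alpha_2t),\qquad B=\prod_{\beta\in\mathcal B\setminus\{0\}}(Q-\beta),\qquad W(t)=\exp(-t^{1/8}-t^{-1/8}),
\]
where an empty product equals one. Define
\[
V_1=(B^{2n}W)\circ\tau,\qquad V_2=(B^{2n}Wq)\circ\tau .
\]
These functions are holomorphic on $\Pi$, are real on the positive axis and satisfy (\ref{relation}), and $V_1\not\equiv0$. Only the bounds remain to be checked.

Call a function on $U$ moderate if it is $O((|t|+|t|^{-1})^N)$ for some $N$. Since $|\arg t^{\pm1/8}|<3\pi/8$ on $U$, the product of $W$ and any moderate function is bounded. By (\ref{compare}), $|g|\le6$ on $U$ for large $|t|$, so $e^{-t}$ is moderate. Hence so is $e^{-\alpha_2t}$, and so is $q$, by (\ref{mono}) and (\ref{asym}). Thus the algebra $\mathcal A$ generated by $Q$, $q$, $e^{-\alpha_2t}$ and the real powers of $t$ consists of moderate functions. The function $Bm=g^{-1}\prod_{\beta\in\mathcal B}(Q-\beta)$ is also moderate, by (\ref{compare}).

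Differentiation in $s$ corresponds to the operator $\partial=m\,d/dt$. We have
\[
\partial Q=-Q,\qquad \partial m=-m+\Big(1-\frac{\gamma-1}t\Big)m^2,\qquad \partial W\in Wm\mathcal A ,
\]
and $\partial$ maps the other generators of $\mathcal A$ into $m\mathcal A$. By induction on $i$, for every $A\in\mathcal A$ and $0\le i\le n$,
\[
\partial^i(B^{2n}WA)\in WB^{2n-i}\,(\mathcal A+m\mathcal A+\dots+m^i\mathcal A).
\]
Since $2n-i\ge i$, each factor $m$ can be paired with a factor $B$. The left side is therefore $W$ times a moderate function, and is bounded. Taking $A=1$ and $A=q$ gives the bounds required in Step 2. As $n$ was arbitrary, the last assertion of the theorem follows as well.
\end{proof}

So no moment condition of finite order restores identifiability. An exponential moment does so at almost every $\xi$.

\begin{theorem}\label{light}
In the correlated cause-specific frailty model, restrict $\mathcal G$ to distributions with $\mathbb E\exp(\sum_{j,k}\epsilon^{(k)}_j)<\infty$. For every family (\ref{class}), the model is then identifiable at $\xi$ if, for each $k$, the shapes $\gamma^{(k)}_1,\dots,\gamma^{(k)}_L$ are linearly independent over $\mathbb Q$. For Weibull and Log-logistic hazards, this condition is also necessary. For Gamma hazards, it is also sufficient that the hazards of both individuals are separated.
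\end{theorem}

\begin{proof}
The transform of $G-\tilde G$ is now holomorphic on $\Pi_1^{2L}$. As in Step 1 above, we treat its two blocks of variables in turn, using either the argument for Theorem \ref{shared}(a) or Lemma \ref{indep} with $c=1$. This proves both sufficiency statements.

Conversely, a rational relation among the shapes of individual $k$ gives a monomial relation among the functions $(\alpha^{(k)}_jt)^{\gamma^{(k)}_j}$. The $H^{(k)}_j$ are then algebraically dependent in the Weibull case, and the $\exp(-H^{(k)}_j)$ are so in the Log-logistic case. The construction in the necessity part of Theorem \ref{shared}(c) gives a non-zero, compactly supported $\mu$ with $\hat\mu=0$ on $\Sigma$. By Lemma \ref{reduce}, two distinct compactly supported frailty distributions give the same law of the data.
\end{proof}

\section{Concluding Remarks}

Under the unit mean assumption the baseline parameters are always identified, as Ghosh et al.\ (2024b) showed. Whether the cause-specific frailty distribution is identified depends on the baseline hazards. Theorem \ref{corr} settles this for their most general model, at every parameter value of every family they name. Theorems \ref{shared} and \ref{corr}(a) identify frailty distributions of arbitrarily high dimension from two failure times, without covariates and without moments beyond the first. The open set condition of Abbring and van den Berg (2003) cannot hold when $d>2$, so these cases lie outside its reach.\\

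Two questions are left open. In the shared cause-specific model with Gamma hazards of which some have integer shape, our explicit conditions are only sufficient. For other families of the form (\ref{class}), the only necessary and sufficient condition we have is Lemma \ref{reduce}. Also, the proofs rest on analytic continuation and do not give rates at which the frailty distribution can be estimated.

\section{References}
Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society, Series B, 65(3), 701--710.\\
Ghosh, B., Dewanji, A., and Das, S. (2024a). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.\\
Ghosh, B., Dewanji, A., and Das, S. (2024b). Model identifiability for bivariate failure time data with competing risks: parametric cause-specific hazards and non-parametric frailty. arXiv preprint, July 2024.\\
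Heckman, J. J., and Honor\'e, B. E. (1989). The identifiability of the competing risks model. Biometrika, 76(2), 325--330.\\
Heckman, J., and Singer, B. (1984). The identifiability of the proportional hazard model. The Review of Economic Studies, 51(2), 231--241.\\
Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. American Journal of Mathematics, 90(4), 1151--1164.\\
Lang, S. (2002). Algebra, revised third edition. Springer.\\
Lin, G. D., and Dou, X. (2021). An identity for two integral transforms applied to the uniqueness of a distribution via its Laplace--Stieltjes transform. Statistics, 55(2), 367--385.\\
Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., editors (2010). NIST Handbook of Mathematical Functions. Cambridge University Press.\\
Rudin, W. (1987). Real and Complex Analysis, third edition. McGraw-Hill.\\
van der Put, M., and Singer, M. F. (2003). Galois Theory of Linear Differential Equations. Springer.
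\end{document}
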